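\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate,url}
\usepackage[top=35truemm,bottom=35truemm,left=30truemm,right=30truemm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\svec}{svec}
\def\DNN{\mathcal{DNN}}
\def\CP{\mathcal{CP}}
\def\COP{\mathcal{COP}}

\title{A short proof of the strict inclusion between\\two generalized doubly nonnegative cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima and Nakata derived two generalized doubly nonnegative cones from sum-of-squares hierarchies and proved that one is strictly included in the other over direct products of a nonnegative orthant and second-order or positive semidefinite cones.
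We give a short proof that works directly from the definitions and covers both kinds of factors at once.
The inclusion follows by substituting a square into the polynomials that define the underlying cone, and its strictness follows by evaluating quadratic forms at two points.
No explicit description of either cone and no closedness result is needed.
The same ideas establish the strict inclusion at every level of the two hierarchies, which Nishijima and Nakata left open, and prove their conjecture on the cone of Burer and Dong.
\end{abstract}
\vspace{0.3cm}

\noindent
{\bf Key words.} Generalized doubly nonnegative cone, generalized copositive cone, symmetric cone, sum of squares

\section{Introduction}\label{sec:intro}
Many nonconvex problems can be written as linear optimization problems over the generalized completely positive cone
\begin{equation*}
\CP(\mathbb{K}) \coloneqq \left\{\sum_{i=1}^m \bm{a}_i\bm{a}_i^\top \;\middle|\; m\ge 1,\ \bm{a}_1,\dots,\bm{a}_m\in\mathbb{K}\right\}
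\end{equation*}
of a closed cone $\mathbb{K}\subseteq\mathbb{R}^n$.
In the reformulations of quadratically constrained quadratic programs~\cite{BD2012} and rank-constrained semidefinite programs~\cite{BMP2016}, $\mathbb{K}$ is a direct product of a nonnegative orthant and second-order or positive semidefinite cones.
Because $\CP(\mathbb{K})$ is intractable in general, it is replaced in practice with a larger cone.
For the nonnegative orthant, the usual choice is the doubly nonnegative (DNN) cone, which consists of the matrices that are both positive semidefinite and entrywise nonnegative.

Three generalized DNN (GDNN) cones have been proposed for the above direct products.
The first, the BD-type cone, is due to Burer and Dong~\cite{BD2012}.
The other two come from inner-approximation hierarchies for the generalized copositive cone $\COP(\mathbb{K})=\CP(\mathbb{K})^*$, namely the ZVP-type hierarchy of Zuluaga, Vera, and Pe\~{n}a~\cite{ZVP2006} and the NN-type hierarchy of Nishijima and Nakata~\cite{NNhier}.
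Both extend the hierarchy of Parrilo~\cite{Parrilo2000}.
Nishijima and Nakata~\cite{NNdnn} defined the ZVP- and NN-type GDNN cones as the duals of their zeroth levels.
Their main theorem~\cite[Theorems~4.9 and~4.17]{NNdnn} states that the NN-type cone is included in the ZVP-type cone, and that the inclusion is strict when $\mathbb{K}$ has a nontrivial orthant factor and another factor of dimension at least two.
Later work~\cite{Nishijima2026} compares the NN-type hierarchy with $\COP(\mathbb{K})$ itself, but we know of no other proof of this theorem.

The proof in \cite{NNdnn} has three stages, and it treats second-order and positive semidefinite cones separately.
First, the zeroth ZVP-type level is written as an explicit Minkowski sum (Lemmas~3.3, 4.1, and~4.13 there).
Second, sum-of-squares (SOS) decompositions are computed in coordinates for each summand and for a matrix outside the sum (Lemmas~4.8 and~4.16).
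Third, to carry strictness over to the dual cones, the Minkowski sum is shown to be closed (Lemmas~4.6 and~4.7 and a semidefinite analogue), and the closedness of the NN-type level is quoted from \cite{NNhier}.

In this paper, we replace these stages with two observations.
The substitution of the square $\bm{x}\circ\bm{x}$ for $\bm{x}$ respects sums and products, so the inclusion needs to be checked only on the polynomials that define $\mathbb{K}$.
Moreover, a single matrix $\bm{p}\bm{p}^\top+\bm{q}\bm{q}^\top$, with $0$--$1$ vectors $\bm{p}$ and $\bm{q}$, distinguishes the two GDNN cones themselves, so the question of closedness does not arise.
The only outside facts used are the Cauchy--Binet formula and the fact that a nonnegative quadratic form is SOS.
The resulting Theorem~\ref{thm:main} contains both theorems of \cite{NNdnn} and also allows the two kinds of factors to be mixed.
Several ingredients have precursors in \cite{NNdnn,Parrilo2000,ZVP2006}, which we identify in Remark~\ref{rem:credit}.

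Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:DNN} recalls the three GDNN cones.
Section~\ref{subsec:main} contains the whole proof of the main theorem.
Sections~\ref{subsec:levels} and~\ref{subsec:BD}, which that proof does not use, settle a question and a conjecture from \cite{NNdnn}.
Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Notation}
We follow the notation of \cite{NNdnn}.
Thus $\mathbb{N}=\{0,1,2,\dots\}$, $\bm{e}_i$ is the $i$th standard basis vector, and $\mathbb{S}^n$ is the space of real symmetric matrices of order $n$, with the trace inner product $\langle\cdot,\cdot\rangle$ and the positive semidefinite cone $\mathbb{S}_+^n$.
The submatrix of $\bm{U}$ with rows in $\mathcal{I}$ and columns in $\mathcal{J}$ is $\bm{U}_{\mathcal{I},\mathcal{J}}$.
For a cone $\mathcal{K}$, we write $\mathcal{K}^*$ for its dual cone and $\Ext(\mathcal{K})$ for the set of generators of its extreme rays.

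A \emph{form} is a real homogeneous polynomial, and it is \emph{SOS} if it is a finite sum of squares of forms.
Products of SOS forms are SOS.
A nonnegative quadratic form is SOS, as diagonalization shows.

\subsection{Symmetric cones and squares}\label{subsec:cones}
A symmetric cone is the set of squares $\bm{x}\circ\bm{x}$ in a Euclidean Jordan algebra~\cite{FK1994}.
We need none of the theory of these algebras, only the square and the identity element in the following three cases.

\begin{example}[nonnegative orthant]
For $\mathbb{R}_+^m$, the square of $\bm{u}\in\mathbb{R}^m$ is $(u_1^2,\dots,u_m^2)$, and the identity is $(1,\dots,1)$.
\end{example}

\begin{example}[second-order cone]
Write $\bm{u}=(u_1,\bar{\bm{u}})\in\mathbb{R}\times\mathbb{R}^{m-1}$.
For $\mathbb{L}^m\coloneqq\{\bm{u}\mid u_1\ge\|\bar{\bm{u}}\|\}$, the square of $\bm{u}$ is $(u_1^2+\|\bar{\bm{u}}\|^2,\,2u_1\bar{\bm{u}})$, and the identity is $(1,0,\dots,0)$.
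\end{example}

\begin{example}[positive semidefinite cone]
Identify $\mathbb{S}^m$ with $\mathbb{R}^{m(m+1)/2}$ through the isometry
\begin{equation*}
\svec(\bm{U})\coloneqq(U_{1,1},\sqrt{2}U_{1,2},U_{2,2},\dots,\sqrt{2}U_{m-1,m},U_{m,m}).
\end{equation*}
For $\svec(\mathbb{S}_+^m)$, the square of $\svec(\bm{U})$ is $\svec(\bm{U}^2)$, and the identity is $\svec(\bm{I})$.
\end{example}

Throughout the paper,
\begin{equation}
\mathbb{K}=\mathbb{R}_+^{n_1}\times\prod_{h=2}^N\mathbb{K}_h\subseteq\mathbb{R}^n,
\quad\text{where each $\mathbb{K}_h$ is $\mathbb{L}^{n_h}$ or $\svec(\mathbb{S}_+^{n_h})$.}
\label{eq:K}
\end{equation}
A vector $\bm{x}\in\mathbb{R}^n$ splits into $N$ blocks accordingly.
Its square $\bm{x}\circ\bm{x}$ and the identity element $\bm{e}$ are formed block by block.
The three examples show that
\begin{equation}
\bm{x}\circ\bm{x}\in\mathbb{K}
\quad\text{and}\quad
\bm{e}^\top(\bm{x}\circ\bm{x})=\bm{x}^\top\bm{x}
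\qquad\text{for all $\bm{x}\in\mathbb{R}^n$.}
\label{eq:square}
\end{equation}

\section{Generalized Doubly Nonnegative Cones}\label{sec:DNN}
The definitions in this section are those of \cite[Sections~3 and~4]{NNdnn}.

\subsection{ZVP-type cone}
The ZVP-type hierarchy depends on a description of $\mathbb{K}$ by polynomial inequalities.
As in \cite{NNdnn}, we take $\mathbb{K}=\{\bm{x}\mid\phi(\bm{x})\ge0\text{ for all }\phi\in\Phi\}$, where $\Phi$ consists of the following forms:
\begin{enumerate}[(i)]
\item $x_1,\dots,x_{n_1}$ and $\bm{e}^\top\bm{x}$;
\item $u_1$ and $u_1^2-\|\bar{\bm{u}}\|^2$, for each second-order block $\bm{u}$ of $\bm{x}$;
\item all principal minors $\det\bm{U}_{\mathcal{I},\mathcal{I}}$ with $\mathcal{I}\neq\emptyset$, for each semidefinite block $\svec(\bm{U})$ of $\bm{x}$.
\end{enumerate}

\begin{definition}[\cite{NNdnn,ZVP2006}]
Let $E^{n,m}(\mathbb{K})$ be the set of finite sums of forms of degree $m$ of the shape
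\begin{equation}
\psi^2\phi_1\cdots\phi_k\qquad(\text{$\psi$ a form},\ k\in\mathbb{N},\ \phi_1,\dots,\phi_k\in\Phi).
\label{eq:term}
\end{equation}
For $r\in\mathbb{N}$, let
\begin{equation*}
\mathcal{K}_{{\rm ZVP},r}(\mathbb{K})\coloneqq\{\bm{A}\in\mathbb{S}^n\mid(\bm{e}^\top\bm{x})^r\,\bm{x}^\top\bm{A}\bm{x}\in E^{n,r+2}(\mathbb{K})\}.
\end{equation*}
The ZVP-type GDNN cone is $\DNN_{\rm ZVP}(\mathbb{K})\coloneqq\mathcal{K}_{{\rm ZVP},0}(\mathbb{K})^*$.
\end{definition}

\subsection{NN-type cone}
The NN-type hierarchy instead parametrizes $\mathbb{K}$ by squares.

\begin{definition}[\cite{NNhier,NNdnn}]
For $r\in\mathbb{N}$, let
\begin{equation*}
\mathcal{K}_{{\rm NN},r}(\mathbb{K})\coloneqq\{\bm{A}\in\mathbb{S}^n\mid(\bm{x}^\top\bm{x})^r(\bm{x}\circ\bm{x})^\top\bm{A}(\bm{x}\circ\bm{x})\text{ is SOS}\}.
\end{equation*}
The NN-type GDNN cone is $\DNN_{\rm NN}(\mathbb{K})\coloneqq\mathcal{K}_{{\rm NN},0}(\mathbb{K})^*$.
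\end{definition}

\subsection{BD-type cone}
The third cone appears only in Section~\ref{subsec:BD}.

\begin{definition}[{\cite[Section~4]{BD2012}}]
The BD-type GDNN cone is
\begin{equation*}
\DNN_{\rm BD}(\mathbb{K})\coloneqq\{\bm{X}\in\mathbb{S}_+^n\mid\bm{X}\bm{s}\in\mathbb{K}\text{ for all }\bm{s}\in\Ext(\mathbb{K}^*)\}.
\end{equation*}
\end{definition}

\section{Analysis of the Inclusion Relationships}\label{sec:relationship}
\subsection{NN- and ZVP-type cones}\label{subsec:main}
We begin by substituting a square into the defining forms.

\begin{lemma}\label{lem:sos}
If $\phi$ is a linear form that is nonnegative on $\mathbb{K}$, or if $\phi\in\Phi$, then $\phi(\bm{x}\circ\bm{x})$ is SOS.
\end{lemma}

\begin{proof}
If $\phi$ is linear, then $\phi(\bm{x}\circ\bm{x})$ is a quadratic form that is nonnegative by \eqref{eq:square}, and hence is SOS.
Otherwise, $\phi$ is $u_1^2-\|\bar{\bm{u}}\|^2$ or $\det\bm{U}_{\mathcal{I},\mathcal{I}}$.
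Then $\phi(\bm{x}\circ\bm{x})$ is, respectively,
\begin{equation}
(u_1^2+\|\bar{\bm{u}}\|^2)^2-4u_1^2\|\bar{\bm{u}}\|^2=(u_1^2-\|\bar{\bm{u}}\|^2)^2
\label{eq:soc}
\end{equation}
or, by $\bm{U}^2=\bm{U}\bm{U}^\top$ and the Cauchy--Binet formula,
\begin{equation}
\det\bigl((\bm{U}\bm{U}^\top)_{\mathcal{I},\mathcal{I}}\bigr)=\sum_{\mathcal{J}:\,|\mathcal{J}|=|\mathcal{I}|}(\det\bm{U}_{\mathcal{I},\mathcal{J}})^2.
\label{eq:CB}
\end{equation}
Both are SOS.
\end{proof}

\begin{lemma}\label{lem:inclusion}
$\mathcal{K}_{{\rm ZVP},r}(\mathbb{K})\subseteq\mathcal{K}_{{\rm NN},r}(\mathbb{K})$ for every $r\in\mathbb{N}$.
\end{lemma}

\begin{proof}
For $\bm{A}\in\mathcal{K}_{{\rm ZVP},r}(\mathbb{K})$, write $(\bm{e}^\top\bm{x})^r\bm{x}^\top\bm{A}\bm{x}$ as a sum of terms \eqref{eq:term}, and substitute $\bm{x}\circ\bm{x}$ for $\bm{x}$.
Every term becomes SOS by Lemma~\ref{lem:sos}, and the sum becomes $(\bm{x}^\top\bm{x})^r(\bm{x}\circ\bm{x})^\top\bm{A}(\bm{x}\circ\bm{x})$ by \eqref{eq:square}.
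\end{proof}

We can now prove the main theorem.
It is \cite[Theorem~4.9]{NNdnn} when all $\mathbb{K}_h$ are second-order cones, and \cite[Theorem~4.17]{NNdnn} when all are positive semidefinite cones.

\begin{theorem}\label{thm:main}
For $\mathbb{K}$ as in \eqref{eq:K}, we have $\DNN_{\rm NN}(\mathbb{K})\subseteq\DNN_{\rm ZVP}(\mathbb{K})$.
If $n_1\ge1$ and $n_2\ge2$, the two cones are different.
\end{theorem}

\begin{proof}
The inclusion is the dual of Lemma~\ref{lem:inclusion} with $r=0$.
Suppose that $n_1\ge1$ and $n_2\ge2$, and let
\begin{equation*}
\bm{p}\coloneqq\bm{e}_1+\bm{e}_{n_1+2},\qquad
\bm{q}\coloneqq\bm{e}-\bm{e}_1,\qquad
\bm{X}\coloneqq\bm{p}\bm{p}^\top+\bm{q}\bm{q}^\top.
\end{equation*}
For every quadratic form $f(\bm{x})=\bm{x}^\top\bm{A}\bm{x}$, we have $\langle\bm{A},\bm{X}\rangle=f(\bm{p})+f(\bm{q})$.
Write the second block of $\bm{x}$ as $\bm{u}$ or $\svec(\bm{U})$, according to its kind, so that $x_{n_1+2}$ is $u_2$ or $\sqrt{2}U_{1,2}$.

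We first show that $\bm{X}\in\DNN_{\rm ZVP}(\mathbb{K})$.
It suffices to check $f(\bm{p})+f(\bm{q})\ge0$ for the terms \eqref{eq:term} of degree two.
Up to a nonnegative factor, these are of three kinds.
\begin{enumerate}[(a)]
\item \emph{A square.} It is nonnegative at both points.
\item \emph{A product of two linear members of $\Phi$.} Each factor is nonnegative at both points, because its coefficients and the entries of $\bm{p}$ and $\bm{q}$ are nonnegative.
\item \emph{A quadratic member of $\Phi$.} It equals $1$ at $\bm{q}$, whose blocks after the first are identities, and it equals $0$, $-1/2$, or $-1$ at $\bm{p}$.
\end{enumerate}

To see that $\bm{X}\notin\DNN_{\rm NN}(\mathbb{K})$, take
\begin{equation}
f(\bm{x})\coloneqq x_1\ell(\bm{x}),\quad\text{where}\quad
\ell(\bm{x})\coloneqq u_1-u_2\quad\text{or}\quad\ell(\bm{x})\coloneqq U_{1,1}-2U_{1,2}+U_{2,2}.
\label{eq:separator}
\end{equation}
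The linear forms $x_1$ and $\ell$ are nonnegative on $\mathbb{K}$.
By Lemma~\ref{lem:sos}, $f(\bm{x}\circ\bm{x})$ is SOS, so the matrix of $f$ belongs to $\mathcal{K}_{{\rm NN},0}(\mathbb{K})$.
However, $p_1=1$ and $q_1=0$ give $f(\bm{p})+f(\bm{q})=\ell(\bm{p})<0$.
\end{proof}

\begin{remark}\label{rem:credit}
For the nonnegative orthant, Lemma~\ref{lem:inclusion} is the easy half of the known agreement between the ZVP-type hierarchy and Parrilo's hierarchy; see \cite[Remark~2]{ZVP2006} and, for $r=0$, \cite[Section~5.3]{Parrilo2000}.
Identity \eqref{eq:soc} is used in \cite[Lemma~4.8]{NNdnn}, and one of the expansions in \cite[Lemma~4.16]{NNdnn} amounts to the case $|\mathcal{I}|=2$ of \eqref{eq:CB}, written out in coordinates.
Those two lemmas also use products of $x_1$ and a linear form, as in \eqref{eq:separator}, but certify them by explicit SOS decompositions.
Finally, for $\mathbb{K}=\mathbb{R}_+\times\mathbb{L}^2$, our $\bm{X}$ coincides with the matrix of \cite[Example~4.10]{NNdnn}, which serves there to distinguish the ZVP-type cone from the BD-type cone.
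\end{remark}

\subsection{Higher levels of the two hierarchies}\label{subsec:levels}
Nishijima and Nakata~\cite[Section~6]{NNdnn} asked whether the relationship between the zeroth levels persists for general $r$.
Lemma~\ref{lem:inclusion} already gives the inclusion.
Strictness follows from a first-order argument of the kind used by Nie~\cite[Proposition~3.4]{Nie2014} for Lasserre's hierarchy.

\begin{proposition}\label{prop:levels}
If $n_1\ge1$ and $n_2\ge2$, the matrix $\bm{A}$ of the form \eqref{eq:separator} belongs to $\mathcal{K}_{{\rm NN},r}(\mathbb{K})\setminus\mathcal{K}_{{\rm ZVP},r}(\mathbb{K})$ for every $r\in\mathbb{N}$.
\end{proposition}

\begin{proof}
Since $f(\bm{x}\circ\bm{x})$ and $\bm{x}^\top\bm{x}$ are SOS, we have $\bm{A}\in\mathcal{K}_{{\rm NN},r}(\mathbb{K})$.
On the line $\bm{x}=\bm{e}_1+t\bm{e}_{n_1+2}$, the form $(\bm{e}^\top\bm{x})^rf(\bm{x})$ equals $\ell(\bm{p})t$, while each member of $\Phi$ equals $1$, $0$, $-t^2/2$, or $-t^2$.
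Hence each term \eqref{eq:term} restricts to a square or to a polynomial divisible by $t^2$.
If $\bm{A}$ belonged to $\mathcal{K}_{{\rm ZVP},r}(\mathbb{K})$, there would thus be a polynomial $g$ with $\ell(\bm{p})t\ge t^2g(t)$ for all $t\in\mathbb{R}$.
This fails for small $t>0$ because $\ell(\bm{p})<0$.
\end{proof}

\subsection{NN- and BD-type cones}\label{subsec:BD}
For second-order factors, the following inclusion is \cite[Conjecture~5.1]{NNdnn}, which was based on numerical experiments.
It requires only the linear case of Lemma~\ref{lem:sos}.

\begin{proposition}\label{prop:BD}
For $\mathbb{K}$ as in \eqref{eq:K}, we have $\DNN_{\rm NN}(\mathbb{K})\subseteq\DNN_{\rm BD}(\mathbb{K})$.
\end{proposition}

\begin{proof}
Let $\bm{Y}\in\DNN_{\rm NN}(\mathbb{K})$.
Since $\bm{v}\bm{v}^\top\in\mathcal{K}_{{\rm NN},0}(\mathbb{K})$ for all $\bm{v}\in\mathbb{R}^n$, we have $\bm{Y}\in\mathbb{S}_+^n$.
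For $\bm{s},\bm{t}\in\mathbb{K}^*$, the matrix of $(\bm{s}^\top\bm{x})(\bm{t}^\top\bm{x})$ belongs to $\mathcal{K}_{{\rm NN},0}(\mathbb{K})$ by Lemma~\ref{lem:sos}, and so $\bm{t}^\top\bm{Y}\bm{s}\ge0$.
As $\mathbb{K}$ is a closed convex cone, it follows that $\bm{Y}\bm{s}\in(\mathbb{K}^*)^*=\mathbb{K}$ for every $\bm{s}\in\mathbb{K}^*$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We derived the strict inclusion of the NN-type GDNN cone in the ZVP-type cone from one substitution and one matrix of rank two.
The same ingredients order the two hierarchies at every level and show that the NN-type cone is the smallest of the three GDNN cones over every cone of the form \eqref{eq:K}.

The proof of Proposition~\ref{prop:BD} uses only that $\mathbb{K}$ is a closed convex cone containing all squares, so it applies unchanged to every symmetric cone.
In contrast, the treatment of minors in Lemma~\ref{lem:sos} does not extend that far.
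Ge and Tang~\cite[Section~6.1]{GT2018} showed that $\|\bm{a}\|^2\|\bm{b}\|^2-|a_1\overline{b_1}+a_2\overline{b_2}|^2$ is not SOS as a form in the real coordinates of two quaternionic vectors $\bm{a}=(a_1,a_2)$ and $\bm{b}=(b_1,b_2)$.
This form is the leading $2\times2$ minor of the square of the Hermitian matrix $\left(\begin{smallmatrix}\bm{O}&\bm{B}\\\bm{B}^*&\bm{O}\end{smallmatrix}\right)$, where $\bm{B}$ has rows $\bm{a}$ and $\bm{b}$.
A comparison of the two hierarchies over general symmetric cones will therefore have to take the kinds of factors into account.

\end{document}
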